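# Minimax Rates for Operator Transfer without Moment Compatibility or Source Richness

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li and Tan (2026) showed that a solution operator can be learned from perturbed source systems at the all-source rate $N^{-\alpha}$. Here $N$ is the total sample size and $\alpha$ is set by the decay of the prediction spectrum. Their guarantee needs compatibility and richness conditions, and without these their lower bound is $N^{-\alpha}+n_0^{-1}$ for $n_0$ target observations. We show that the risk can be polynomially larger, and we determine it. We assume a common forcing law, moment bounds, and one library term whose relative numerical range lies in a compact convex set. At least order $\log N$ sources have known coefficients spread over an interval. The fixed-confidence minimax rate then depends on a harmonic measure $\gamma$ of that interval. It is $N^{-\alpha}$ if $\gamma>\alpha$, and an explicit slower rate if $\gamma<\alpha$. For $m$ sources with $(m\log N)^2\ll n_0$, unknown coefficients add at most order $m\log N/n_0$. In the worst case, a bounded number of sources does not improve the target-only rate, however large their samples. For libraries of any fixed size, we obtain the rate up to $N^{o(1)}$ under small-perturbation and design conditions.

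## 1 Introduction

Measurements of a new physical system are often few, while related systems have long records. Li, Li and Tan (2026), cited below as LLT, link such systems through their governing operators. Source $j$ obeys $L^{(j)}=L^{(0)}+\theta^{(j)}\cdot D$ for a known library $D$ and a sparse vector $\theta^{(j)}$. When the prediction spectrum decays like $k^{-2\beta}$, their iterated estimator of $A=\{L^{(0)}\}^{-1}$ attains the rate
$$N^{-\alpha},\qquad \alpha=\frac{2\beta}{2\beta+1},$$
for a fixed number of sources and $N$ polynomial in $n_0$.

Two of their assumptions tie the forcing to the library. *Moment compatibility* (their Assumption 1) asks that an operator which is small on the forcing be small on the library terms of the response. *Source richness* (part of their Assumption 3) asks that the corrected source inputs cover the target inputs. Both can fail when an experiment excites only some directions and the library moves energy out of them. The filter experiment in LLT has this character: it excites 73 of 1951 frequency lines, and its library shifts frequencies.

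The one obstruction that LLT identify beyond sampling noise is a shift common to all sources, which costs $n_0^{-1}$. It is therefore natural to ask whether the two assumptions can be removed at that parametric price. We show that they cannot, and we find the actual price.

### 1.1 Our contributions

All results assume a common forcing law and moment bounds. The first three concern one library term.

- *A new lower bound and a matching upper bound.* Under a numerical-range condition, with known coefficients spread over an interval, the minimax rate is
$$
\mathcal R_\gamma=\begin{cases}N^{-\alpha},&\gamma\ge\alpha,\\[1mm] N^{-\gamma}\wedge n_0^{-\frac{\alpha-\gamma}{1-\gamma}}N^{-\frac{\gamma(1-\alpha)}{1-\gamma}},&\gamma<\alpha,\end{cases}\tag{1}
$$
up to constants, with a logarithmic gap at $\gamma=\alpha$. In an explicit example with $\beta=1$ and $N\le n_0^2$, the rate is $(n_0N)^{-1/3}$. At $N=n_0^{3/2}$ this equals $n_0^{-5/6}$, whereas both lower bounds of LLT equal $n_0^{-1}$.

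- *The value of finitely many sources.* In the same class, a perfectly measured source only shrinks the effective radius of the parameter set by an explicit factor. A polynomial gain over target-only learning requires order $\log n_0$ sources.

- *Transfer without calibration.* An estimator that uses neither the coefficients nor the library attains our upper bound plus $O(m\log N/n_0)$, provided $(m\log N)^2\ll n_0$. For a fixed system whose relative perturbation has countable spectrum, spread sources give it the all-source rate plus the same term.

- *Several library terms.* For a fixed library size, small perturbations and a sufficiently dense design, (1) holds up to $N^{o(1)}$ with a multivariate exponent. Groups of sources that change different single terms give the exponent of the best group alone.

### 1.2 Related work

**Operator learning.** Minimax rates from one task are known for functional regression (Cai and Yuan, 2012) and linear operators (Chen and Sanz-Alonso, 2026). LLT is the closest work. We use their model, and our example modifies their Example 3 by letting the library act on the field component.

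**Statistical transfer learning.** Cai and Pu (2024) treat nonparametric tasks with bounded discrepancies. Chen and Mukherjee (2026) treat finite-dimensional parameters that vary smoothly with a task index. Zhou and Yang (2025) obtained a rate of exactly the form (1) for Hölder regression under covariate shift. There $\gamma=(2\beta+1)/(2\beta+a)$ for a source density proportional to $x^{a-1}$. Here all tasks share one input law, and the exponent comes from the governing equation.

**Analytic continuation.** Holomorphic dependence on parameters is a standard tool for PDEs (Cohen and DeVore, 2015; Alberti et al., 2026). Power laws for extrapolation appear in Demanet and Townsend (2019), Trefethen (2020), and Grabovsky and Hovsepyan (2020). Ibragimov (2007) studies statistical extrapolation. Our analytic tools are classical: the two-constants theorem, Zolotarev-type extremal functions, and the convexity argument behind the Faber transform (see Beckermann and Reichel, 2009). The duality that selects our weights follows Donoho (1994), and our refit is a form of stacking (Breiman, 1996). Our contribution is the two-sided reduction of operator transfer to these extremal problems, and the rates that follow.

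### 1.3 Organization and notation

Section 2 gives the model and estimators, Section 3 the results, and Section 4 their limitations. The appendices contain the proofs.

Task $j$ has $n_j\ge3$ observations, $N=\sum_{j=0}^mn_j$, $w_j=n_j/N$, and $\theta^{(0)}=0$. The failure probability $\delta\in(0,1/8]$ is fixed. Constants $c,C>0$ may depend on $\delta$ and on the fixed quantities in the assumptions, but not on $m$ or the sample sizes. Integrals over tori use normalized measure.

## 2 Model and methodology

### 2.1 Functional operator model

Let $V,W$ be real separable Hilbert spaces, with $V_0\subset V$ dense. The operators
$$L^{(j)}=L^{(0)}+\sum_{l=1}^p\theta_l^{(j)}D_l:V_0\to W$$
are closed and bijective, with inverses $A^{(j)}$. Each $D_l$ is closed and each $D_lA^{(j)}$ is bounded. Task $j$ supplies independent copies of $(F,U)$, where
$$U=A^{(j)}F+\varepsilon,\qquad \mathbb EF=0,\qquad \mathbb E(\varepsilon\mid F)=0,\qquad \mathbb E(D_l\varepsilon\mid F)=0.$$
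The tasks are independent.

The target $A=A^{(0)}$ lies in a separable Hilbert space $H$ that embeds continuously in the bounded operators. As in LLT, the maps $\mathcal S_lT=TD_lA$ are bounded on $H$. Since $A^{(j)}(I+\theta^{(j)}\cdot DA)=A$ and the second factor is bijective,
$$A^{(j)}=(I+\theta^{(j)}\cdot\mathcal S)^{-1}A\tag{2}$$
whenever this inverse exists.

Define $\Gamma$ on $H$ by $\langle\Gamma T,T'\rangle_H=\mathbb E\langle TF,T'F\rangle_V$, and write $\|T\|_\Gamma^2=\mathbb E\|TF\|_V^2$. The loss is $\|\widehat A-A\|_\Gamma^2$.

### 2.2 Transfer estimator via blockwise extrapolation

By (2), the sources lie on an analytic family through the target. We extrapolate along this family, with different weights on each spectral block.

Take three disjoint subsamples of size $\lfloor n_j/3\rfloor$ from each task. Let $\lambda=N^{-\alpha}$, and let $\mathcal K$ be the set of powers of two in $[1,N^{1-\alpha}]$.

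1. **Blocks.** Let $\widehat\Gamma$ be the empirical version of $\Gamma$ from the pooled first subsamples, and put $\widehat G=\widehat\Gamma+\lambda I$. Order the eigenvectors of $\widehat\Gamma$ by decreasing eigenvalue. Let $\widehat\Pi_K$ project onto those with indices in $[K,2K)$.

2. **Task-wise fits.** Define $\widehat Y_j\in H$ by letting $\langle\widehat Y_j,T\rangle_H$ be the average of $\langle U,TF\rangle_V$ over the second subsample of task $j$. Put $\widehat A_{K,j}=\widehat\Pi_K\widehat G^{-1}\widehat Y_j$.

3. **Combination.** For deterministic real weights, set
$$\widehat A=\sum_{K\in\mathcal K}\sum_{j=0}^mc_{K,j}\widehat A_{K,j}.$$
Alternatively, let $\check A$ be a least-squares fit to the third target subsample over the span of all $\widehat A_{K,j}$.

The span has dimension at most $d=(m+1)|\mathcal K|\asymp m\log N$. The estimator $\check A$ uses only $H$ and $\beta$.

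## 3 Theoretical results

### 3.1 Assumptions

The constant $C_0$ below is fixed and sufficiently large in terms of $\beta$ and $p$.

**Assumption A (Spectrum and moments).** All tasks share one forcing law. The nonzero eigenvalues of $\Gamma$ satisfy $C_0^{-1}k^{-2\beta}\le\nu_k\le C_0k^{-2\beta}$ for all $k\ge1$, with $\beta>1/2$. Moreover, for all $T\in H$,
$$\|A\|_H\le C_0,\qquad \mathbb E(\|\varepsilon\|_V^2\mid F)\le C_0,\qquad \mathbb E\|TF\|_V^4\le C_0\|T\|_\Gamma^4.$$

Until Section 3.4 we take $p=1$. Let $X\subset\mathbb C$ be compact, convex and symmetric about the real axis, with $0\in X\ne\{0\}$. Put
$$\Omega=\{\theta\in\mathbb C:1+\theta z\ne0\text{ for all }z\in X\}.$$
The map $\theta\mapsto-1/\theta$ takes $\Omega$ onto the complement of $X$ in the Riemann sphere. Hence there is a conformal map $\vartheta$ from the unit disk $\mathbb D$ onto $\Omega$ with $\vartheta(0)=0$ and $\vartheta'(0)>0$. Let $J\subset\mathbb R\setminus\{0\}$ be a compact interval of positive length.

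**Assumption B (Numerical range).** On the complexification of $H$, $\langle\mathcal ST,T\rangle\in X$ for all unit vectors $T$. The source coefficients lie in $J$, and $J\subset\Omega$.

The numerical-range condition always holds for the centered disk of radius $\|\mathcal S\|$. If $\mathcal S$ is self-adjoint, $X$ can be a real interval.

**Assumption C (Spread sources).** The source coefficients lie in $J$. With $q=\lceil C_1\log N\rceil$, every real polynomial $P$ of degree at most $q$ satisfies
$$\frac1{|J|}\int_JP(\theta)^2\,d\theta\le C_0\sum_{j=1}^mw_jP(\theta^{(j)})^2.$$

By Gauss–Chebyshev quadrature, this holds for $m>q$ sources at the Chebyshev nodes of $J$ with $w_j\ge1/(2m)$.

The exponent in (1) is the harmonic measure
$$\gamma=\mathbb P(\text{planar Brownian motion from }0\text{ hits }J\text{ before leaving }\Omega)\in(0,1).$$

### 3.2 Upper bounds

**Theorem 1.** Let Assumptions A–C hold, with $C_1$ sufficiently large in terms of $X$ and $J$, and let $\gamma\ne\alpha$. There are weights, depending only on $\beta$, $X$, the coefficients and the sample sizes, such that for large $N$, with probability at least $1-\delta$,
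$$\|\widehat A-A\|_\Gamma^2\le C\mathcal R_\gamma.$$
If $d^2\le cn_0$, then with the same probability
$$\|\check A-A\|_\Gamma^2\le C(\mathcal R_\gamma+d/n_0).$$
For $\gamma=\alpha$, both bounds hold with $\mathcal R_\gamma\log N$ in place of $\mathcal R_\gamma$.

Extrapolating the block of size $K$ costs $(K/N)^\gamma(K^{-2\beta})^{1-\gamma}$. This is a weighted geometric mean of its sampling variance and its a priori size. It increases with $K$ exactly when $\gamma>\alpha$. In that case the last block dominates, and there the two quantities have the same order.

The next result gives a condition under which the favorable case always occurs.

**Theorem 2.** Fix a system satisfying Assumption A. Suppose that $\mathcal S$ has countable spectrum and that $I+\theta\mathcal S$ is invertible for $\theta\in J$. If Assumption C holds with $C_1$ sufficiently large and $d^2\le cn_0$, then for large $N$, with probability at least $1-\delta$,
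$$\|\check A-A\|_\Gamma^2\le C(N^{-\alpha}+d/n_0).$$
Here $C_1$ and the other constants may depend on the system.

The spectrum is countable if $DA$ is compact and right composition with each bounded operator is bounded on $H$. Indeed, the spectrum of $\mathcal S$ then lies in that of $DA$. For such $H$, Theorem 2 covers advection and reaction terms added to a second-order elliptic operator on a torus.

### 3.3 Minimax lower bounds

Fix the coefficients and the sample sizes. Define the fixed-confidence risk
$$R_\delta^*=\sup_{(V,W,H,D)}\ \inf_{\widetilde A}\ \inf\Bigl\{x>0:\sup_{\mathbb P}\mathbb P\bigl(\|\widetilde A-A\|_\Gamma^2>x\bigr)\le\delta\Bigr\},$$
where the inner supremum runs over the data laws satisfying Assumptions A and B. The estimator may use the coefficients, so lower bounds on $R^*_\delta$ also apply when they are unknown.

All our lower bounds come from one example: an elliptic field with a scalar read-out, forced in one coordinate and perturbed in the others.

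**Example 1.** Write $(s,t)\in\mathbb T^p\times\mathbb T$. Regard $\mathcal H=L^2(\mathbb T^{p+1};\mathbb C)$ as a real Hilbert space, and put $[h,f]=\operatorname{Re}\int hf$. Let $\mathcal L=(1-\Delta)^\ell$ with $\ell=\lceil p\beta\rceil$. Take $V=W=\mathbb R\oplus\mathcal H$ and $V_0=\mathbb R\oplus\operatorname{dom}(\mathcal L)$. For continuous functions $b_l(s)$ that are nonzero almost everywhere, set
$$L^{(0)}(v,u)=(v-[h,\mathcal Lu],\ \mathcal Lu),\qquad D_l(v,u)=(0,\ b_l\mathcal Lu).$$
Only $h\in\mathcal H$ is unknown, and $\|h\|\le2^\beta$. The space $H$ consists of the operators
$$T_{a,\chi,h}(x,f)=(ax+[h,f],\ \mathcal L^{-1}(\chi f)),\qquad a\in\mathbb R,\ \chi\in L^2(\mathbb T^p;\mathbb C),\ h\in\mathcal H,$$
with squared norm $a^2+\|\chi\|^2+\|h\|^2$. With $e_k(t)=\sqrt2\cos kt$ and independent Rademacher signs $\xi_k$, the forcing is
$$F=\Bigl(0,\ \sum_{k\ge1}k^{-\beta}\xi_ke_k\Bigr).$$
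The noise is independent of $F$. It is standard normal in the first coordinate and zero in the second.

For $p=1$ we take $b(s)=-1/\vartheta(e^{\mathrm is})$. Appendix C verifies Assumptions A and B, and shows that compatibility and richness fail.

**Theorem 3.** For every $m$, all coefficients in $J$ and all sample sizes,
$$R_\delta^*\ge c\,\mathcal R_\gamma.$$
Consequently, under the conditions of Theorem 1 with $\gamma\ne\alpha$, we have $R_\delta^*\asymp\mathcal R_\gamma$.

Suppose also that $m\asymp\log N$ and $n_0\ge N^{(\gamma\wedge\alpha)+\epsilon}$ for some $\epsilon>0$. Then $d/n_0=o(\mathcal R_\gamma)$, so $\check A$ is rate optimal without knowing the coefficients.

For a concrete case, take $X=[-1,1]$, $J=[1/4,1/2]$ and $\beta=1$. Then $\vartheta(\zeta)=2\zeta/(1+\zeta^2)$, and the source fields solve
$$(1-\theta\cos s)(1-\Delta)u=f.$$
The map $-1/\theta$ sends $J$ to $[-4,-2]$ and $0$ to infinity. A reflection exchanges $[-4,-2]$ and $X$, so $\gamma=1/2$. Hence
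$$R_\delta^*\asymp N^{-1/2}\wedge(n_0N)^{-1/3}.$$
For $N\le n_0^2$, this is the geometric mean of the target-only and all-source rates.

The next theorem shows why the number of sources must grow.

**Theorem 4.** Let $B=\prod|\vartheta^{-1}(\theta^{(j)})|$, with the product over the distinct source coefficients in $J$. For all sample sizes,
$$R_\delta^*\ge c\bigl(B^2\wedge B^{2(1-\alpha)}n_0^{-\alpha}\bigr).$$
The reverse inequality holds, with a constant $C$, once $n_1,\dots,n_m$ are sufficiently large in terms of $n_0$ and the coefficients.

We have $B\ge e^{-Cm}$. Bounded $m$ therefore leaves the rate at $n_0^{-\alpha}$, and $m=o(\log n_0)$ gives $R^*_\delta\ge n_0^{-\alpha-o(1)}$. Under the assumptions of LLT, by contrast, two sources can give the all-source rate.

### 3.4 Several library terms

Fix $p$ and put $\mathbb B=\{\theta\in\mathbb C^p:\|\theta\|_1<1\}$. Let the source coefficients lie in a compact set $\Theta\subset\mathbb B\cap\mathbb R^p$, which may encode any sparsity pattern. Let $M(x)$ be the supremum of $|g(0)|$ over holomorphic $g$ with $|g|\le1$ on $\mathbb B$ and $|g|\le x$ on $\Theta$. Define
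$$\gamma(\Theta)=\inf_{0<x<1}\frac{\log M(x)}{\log x}\in[0,1].$$
This is an analogue of the relative extremal function of pluripotential theory.

**Theorem 5.** Define $R^*_\delta$ with Assumption B replaced by $\max_l\|\mathcal S_l\|\le1$. Let $q=\lceil C_1\log N\rceil$, with $C_1$ sufficiently large in terms of $\Theta$. Suppose that every real polynomial $P$ of total degree at most $q$ satisfies
$$\sup_\Theta P^2\le q^{C_0}\sum_{j=1}^mw_jP(\theta^{(j)})^2.\tag{3}$$
Then for every $\epsilon>0$ and all large $N$,
$$N^{-\epsilon}\mathcal R_{\gamma(\Theta)}\le R_\delta^*\le N^{\epsilon}\mathcal R_{\gamma(\Theta)}.$$
If $\Theta$ consists of one nondegenerate interval $J_l\not\ni0$ on each coordinate axis, then $\gamma(\Theta)=\max_l\gamma_l$. Here $\gamma_l$ is the exponent of Section 3.1 for $J=J_l$ and $\Omega=\mathbb D$.

Every $\Theta$ admits a design satisfying (3) with $m\le(q+1)^p$ sources. Take Fekete points, whose Lagrange polynomials are bounded by one on $\Theta$, and $w_j\ge1/(2m)$. The last assertion shows that complementary supports, which supply richness in the examples of LLT, do not raise the exponent here.

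## 4 Discussion

Without compatibility and richness, the value of the sources depends on their number and on the harmonic measure of their coefficient range. The loss persists for known coefficients, so better calibration cannot remove it.

Three gaps remain. Our bounds differ by $\log N$ at $\gamma=\alpha$. We do not know whether $d/n_0$ is sharp for unknown coefficients when that term dominates. Finally, our lower bounds, like those of LLT, hold in the closed-operator model. The unknown read-out in Example 1 is nonlocal, and classes with only local unknown coefficients may allow faster rates.

## Appendix A. Proofs of the main results

### A.1 Two statistical reductions

**Proposition 6.** Let Assumption A hold, with $\max_j\|A^{(j)}\|_H\le C$. For deterministic weights, put $\Delta_K=\sum_{j=0}^mc_{K,j}A^{(j)}-A$ and
$$\mathcal B=N^{-\alpha}+\sum_{K\in\mathcal K}\Bigl(K^{-2\beta}\|\Delta_K\|_H^2+K\sum_{j=0}^m\frac{c_{K,j}^2}{n_j}\Bigr).$$
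For large $N$, with probability at least $1-\delta$, we have $\|\widehat A-A\|_\Gamma^2\le C\mathcal B$ and, if $d^2\le cn_0$, also $\|\check A-A\|_\Gamma^2\le C(\mathcal B+d/n_0)$.

*Proof.* Assumption A and Cauchy–Schwarz give, in every task,
$$\mathbb E\langle TF,T'F\rangle^2\le C_0\|T\|_\Gamma^2\|T'\|_\Gamma^2,\qquad \mathbb E\langle TF,U\rangle^2\le C\|T\|_\Gamma^2.\tag{4}$$
Put $G=\Gamma+\lambda I$ and $\mathcal N=\sum_k\nu_k/(\nu_k+\lambda)\le CN^{1-\alpha}$. Expanding in an eigenbasis of $\Gamma$ and using (4), we get
$$\mathbb E\|G^{-1/2}(\widehat\Gamma-\Gamma)G^{-1/2}\|_{\rm HS}^2\le C\mathcal N^2/N,$$
which tends to zero because $\alpha>1/2$. In the same way, for fixed $T$,
$$\mathbb E\|G^{-1/2}(\Gamma-\widehat G)T\|_H^2\le C(\lambda+\mathcal N/N)\|T\|_H^2\le C\lambda\|T\|_H^2.\tag{5}$$

The event $E=\{G/2\preceq\widehat G\preceq2G\}$ thus has probability tending to one. On $E$, the min–max principle bounds $\widehat G$ by $CK^{-2\beta}$ on block $K$, and by $C\lambda$ on the orthogonal complement of all blocks. Hence on $E$,
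$$\|\widehat A-A\|_\Gamma^2\le C\lambda+2\sum_K\|\widehat G^{1/2}\widehat\Pi_K(\widehat A-A)\|_H^2.$$
With $Z_K=\sum_jc_{K,j}(\widehat Y_j-\Gamma A^{(j)})$, the vector in the $K$th summand equals
$$\widehat\Pi_K\widehat G^{1/2}\Delta_K+\widehat\Pi_K\widehat G^{-1/2}\bigl\{(\Gamma-\widehat G)\Delta_K+(\Gamma-\widehat G)A+Z_K\bigr\}.$$
We bound the expected squared norms on $E$.

- The two terms containing $\Delta_K$ contribute at most $CK^{-2\beta}\|\Delta_K\|_H^2$, by (5) and $\lambda\le K^{-2\beta}$.
- The terms containing $(\Gamma-\widehat G)A$ are orthogonal projections of one vector. By (5), they contribute at most $C\lambda$ in total.
- For $Z_K$, condition on the first subsamples. Each unit eigenvector $T$ of $\widehat G$ has $\|\widehat G^{-1/2}T\|_\Gamma^2\le2$. The $\widehat Y_j$ are independent with means $\Gamma A^{(j)}$, so (4) gives the bound $CK\sum_jc_{K,j}^2/n_j$.

Markov's inequality proves the first claim.

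For $\check A$, condition on the first two subsamples. Choose a $\Gamma$-orthonormal basis $(T_i)$ of the span, modulo operators with $TF=0$ almost surely. Let $\bar A$ be the $\Gamma$-projection of $A$ onto the span. By (4), the empirical Gram matrix differs from the identity by at most $Cd^2/n_0$ in expected squared Frobenius norm. For small $c$, it therefore dominates $I/2$ with probability at least $1-\delta/4$.

The empirical averages of $\langle T_iF,U-\bar AF\rangle$ have mean zero and variance at most $C/n_0$. The normal equations and Markov's inequality then give $\|\check A-\bar A\|_\Gamma^2\le Cd/n_0$. Finally, $\|\bar A-A\|_\Gamma\le\|\widehat A-A\|_\Gamma$ because $\widehat A$ lies in the span. ∎

**Proposition 7.** In Example 1, let $\eta\in L^2(\mathbb T^p;\mathbb C)$ satisfy $\|\eta\|\le1$, and put
$$\varphi(\theta)=\int\frac{\eta(s)}{1+\theta\cdot b(s)}\,ds.$$
For every integer $K\ge1$,
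$$R_\delta^*\ge\frac{K|\varphi(0)|^2}{32\bigl\{K^{2\beta+1}+\sum_{j=0}^mn_j|\varphi(\theta^{(j)})|^2\bigr\}}.$$

*Proof.* We may assume $\varphi(0)>0$, after multiplying $\eta$ by a unimodular constant. Define $a>0$ by letting $1/(4a^2)$ equal the expression in braces. For sign vectors $\sigma$ indexed by $K\le k<2K$, set
$$h_\sigma(s,t)=a\,\eta(s)\sum_k\sigma_kk^\beta e_k(t).$$
Then $\|h_\sigma\|^2\le a^2K(2K)^{2\beta}\le4^\beta$.

By (11) in Appendix C, the second coordinate of $U$ does not depend on $\sigma$. Given $F$, the first coordinate in task $j$ is normal with variance one and mean $a\operatorname{Re}\varphi(\theta^{(j)})\sum_k\sigma_k\xi_k$. If two sign vectors differ in one place, the Kullback–Leibler divergence between the joint laws is at most
$$2a^2\sum_{j=0}^mn_j|\varphi(\theta^{(j)})|^2\le1/2.$$
Their total variation distance is then at most $1/2$.

Write $\operatorname{ham}$ for Hamming distance. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator $\widehat\sigma$ has $\mathbb E\operatorname{ham}(\widehat\sigma,\sigma)\ge K/4$ for some $\sigma$. Since the distance is at most $K$, it exceeds $K/8$ with probability at least $1/7>\delta$.

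The targets satisfy $\|A_\sigma-A_{\sigma'}\|_\Gamma^2=4a^2\varphi(0)^2\operatorname{ham}(\sigma,\sigma')$. Given an estimator of $A$, let $\widehat\sigma$ index the nearest target. By the triangle inequality, the loss is at least $a^2\varphi(0)^2\operatorname{ham}(\widehat\sigma,\sigma)$. This proves the claim. ∎

### A.2 Upper bounds

For $K\in\mathcal K$, put
$$y_K=NK^{-2\beta-1}\in[1,N],\qquad \tau_K=\frac K{n_0}\wedge K^{-2\beta}y_K^{-\gamma}.$$
The second entry of the minimum equals $N^{-\gamma}K^{(2\beta+1)(\gamma-\alpha)}$.

If $\gamma\ge\alpha$, that entry is nondecreasing, and $\tau_K\asymp N^{-\alpha}$ at the last block. If $\gamma<\alpha$, it decreases and meets $K/n_0$ at
$$K_*=(n_0N^{-\gamma})^{(1-\alpha)/(1-\gamma)}\le N^{1-\alpha}.$$
The maximum of $\tau_K$ then has order $N^{-\gamma}$ if $K_*\le1$, and $K_*/n_0$ otherwise. Summing geometric series gives
$$\max_K\tau_K\asymp\mathcal R_\gamma,\qquad \sum_K\tau_K\le C\mathcal R_\gamma(\log N)^{\mathbf 1\{\gamma=\alpha\}}.\tag{6}$$

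For vectors $v_0,\dots,v_m$ in a normed space and $y>0$,
$$
\min_c\Bigl\{\Bigl\|v_0-\sum_{j\ge1}c_jv_j\Bigr\|^2+\sum_{j\ge1}\frac{|c_j|^2}{yw_j}\Bigr\}
=\max\Bigl\{|\psi(v_0)|^2:\|\psi\|^2+y\sum_{j\ge1}w_j|\psi(v_j)|^2\le1\Bigr\},\tag{7}
$$
where $\psi$ runs over bounded linear functionals. This is the Hahn–Banach formula for the distance from $(v_0,0)$ to the subspace of vectors $(\sum_jc_jv_j,(c_j/\sqrt{yw_j})_j)$.

We use (7) as follows. Suppose that it has a real minimizer, and that for real $c$,
$$\Bigl\|A-\sum_{j\ge1}c_jA^{(j)}\Bigr\|_H\le C\Bigl\|v_0-\sum_{j\ge1}c_jv_j\Bigr\|.\tag{8}$$
Suppose also that (7) is at most $Qy^{-\gamma}$ for $1\le y\le N$, where $Q\ge1$. On block $K$, the minimizer at $y=y_K$ contributes at most $CQK^{-2\beta}y_K^{-\gamma}$ to $\mathcal B$. Unit weight on the target alone contributes $K/n_0$. Choosing between the two on each block gives
$$\mathcal B\le CQ\sum_K\tau_K.\tag{9}$$

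**Proof of Theorem 1.** Crouzeix and Palencia (2017) proved that $\|f(\mathcal S)\|\le(1+\sqrt2)\max_X|f|$ for rational $f$ without poles in $X$, whenever $X$ contains the numerical range of $\mathcal S$. By (2), the $A^{(j)}$ are therefore uniformly bounded in $H$. Moreover, (8) holds in $C(X)$ with $v_j(z)=(1+\theta^{(j)}z)^{-1}$. Since $X$ is symmetric, replacing $c$ by $\operatorname{Re}c$ does not increase the objective in (7).

A feasible functional in (7) is a measure $\mu$ on $X$ with $\|\mu\|\le1$. Its transform $\varphi(\theta)=\int(1+\theta z)^{-1}d\mu(z)$ satisfies $\sum_{j\ge1}w_j|\varphi(\theta^{(j)})|^2\le1/y$. It is uniformly bounded on a fixed neighborhood of $J$, so Lemma 8(a) gives $\int_J|\varphi|^2\le C/y$.

Apply Lemma 8(b) to the function $g$ from Lemma 9(a). This gives $|\varphi(0)|^2\le Cy^{-\gamma}$. The theorem follows from (9), (6) and Proposition 6. ∎

**Proof of Theorem 2.** Let $\mathcal Z$ be the set of $\theta\in\mathbb C$ for which $I+\theta\mathcal S$ is not invertible. It is closed, countable and disjoint from $J\cup\{0\}$. Almost surely, planar Brownian motion from $0$ hits $J$ and avoids $\mathcal Z$. Its path up to the hitting time is compact. Hence for small $\epsilon$, the open set
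$$O=\{\theta:|\theta|<1/\epsilon,\ \operatorname{dist}(\theta,\mathcal Z)>\epsilon\}$$
contains $J\cup\{0\}$ and has $\gamma_O>\alpha$, in the notation of Lemma 8.

Use (7) in $H$ with $v_j=A^{(j)}$. For $\|\psi\|\le1$, the functions $\psi\{(I+\theta\mathcal S)^{-1}A\}$ are holomorphic and uniformly bounded on $O$. The two parts of Lemma 8 bound (7) by $Cy^{-\gamma_O}$. Conclude by (9), (6) and Proposition 6. ∎

### A.3 Lower bounds

**Proof of Theorem 3.** Fix $K\in\mathcal K$, and take $g$ from Lemma 10 with $y=y_K$. By Lemma 9(b), Proposition 7 applies to $\varphi=g/\kappa$. We have $|\varphi(0)|^2\ge cy_K^{-\gamma}$ and
$$\sum_{j\ge1}n_j|\varphi(\theta^{(j)})|^2\le CN/y_K=CK^{2\beta+1}.$$
Therefore
$$R_\delta^*\ge\frac{cK|\varphi(0)|^2}{K^{2\beta+1}+n_0|\varphi(0)|^2}\ge c\,\tau_K.\tag{10}$$
Maximize over $K$ and use (6). ∎

**Proof of Theorem 4.** Let $g\circ\vartheta$ be the Blaschke product with zeros at the distinct points $\vartheta^{-1}(\theta^{(j)})$, $j\ge1$. Then $\varphi=g/\kappa$ vanishes at every source, and $|\varphi(0)|=B$. Proposition 7 with $K=\lceil(n_0B^2)^{1-\alpha}\rceil$ gives the lower bound.

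For the converse, let $\|\mu\|\le1$, and suppose that its transform $\varphi$ vanishes at every source. So does the function $g$ of Lemma 9(a). Dividing by the Blaschke product shows that $|g(0)|\le B$, so $|\varphi(0)|\le e^{12}B$. By Hahn–Banach in $C(X)$ and (8), there are real weights, independent of the sample sizes, with
$$\Bigl\|A-\sum_{j\ge1}c_jA^{(j)}\Bigr\|_H\le CB.$$

Choose $K_1$ so that $K_1^{-2\beta}$ is below the claimed rate, and use zero weights for $K>K_1$. On each remaining block, use these source weights or the target alone. As the source sample sizes grow, $N^{-\alpha}$ and the finitely many source variance terms tend to zero. What remains of $\mathcal B$ is at most
$$CK_1^{-2\beta}+C\sum_K\bigl(K/n_0\wedge B^2K^{-2\beta}\bigr),$$
which has the claimed order. ∎

### A.4 Several library terms

**Proof of Theorem 5.** For a multi-index $\mathbf i$, let $m_{\mathbf i}=|\mathbf i|!/\prod_li_l!$. Put $r=\max_\Theta\|\theta\|_1<1$, and choose $C_1$ so that $r^q\le N^{-1/2}$.

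*Upper bound.* The Neumann series in (2) bounds $\|A^{(j)}\|_H$. It also gives (8) in real $\ell^1$, with $v_j=(m_{\mathbf i}\{\theta^{(j)}\}^{\mathbf i})_{\mathbf i}$. A feasible functional in (7) corresponds to a power series $\varphi$ with coefficients $|\varphi_{\mathbf i}|\le m_{\mathbf i}$.

Let $P$ be its truncation at degree $q$. Then $|P|\le q+1$ on $\mathbb B$, and $|P-\varphi|\le CN^{-1/2}$ on $\Theta$. By (3), $\sup_\Theta P^2\le Cq^{C_0}/y$. With $\gamma=\gamma(\Theta)$, the definition gives $M(x)\le x^\gamma$ for all $x>0$. Applying this to $P/(q+1)$ yields
$$|\varphi(0)|^2\le Cq^{C_0+2}y^{-\gamma}.$$
Now use (9), (6) and Proposition 6.

*Lower bound.* Fix $\gamma'>\gamma$. There are $x\in(0,1)$ and a holomorphic $g$ with $|g|\le1$ on $\mathbb B$, $|g|\le x$ on $\Theta$, and $|g(0)|\ge x^{\gamma'}$. Given $K\in\mathcal K$, let $k\ge0$ be the least integer with $x^k\le y_K^{-1/2}$. Let $P$ be the Taylor polynomial of $g^k$ of degree $q$.

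The homogeneous part of $g^k$ of degree $n$ is bounded by $\|\theta\|_1^n$. Hence
$$\sup_\Theta|P|^2\le C/y_K,\qquad |P(0)|^2\ge cy_K^{-\gamma'}.$$
Cauchy's estimate on tori with radii increasing to $i_l/|\mathbf i|$ gives
$$|P_{\mathbf i}|\le\prod_{l:\,i_l>0}(|\mathbf i|/i_l)^{i_l}\le(q+1)^pm_{\mathbf i}.$$
The last step holds because the multinomial law with $|\mathbf i|$ trials and probabilities $i_l/|\mathbf i|$ has a mode at $\mathbf i$ and at most $(q+1)^p$ atoms.

In Example 1 take $b_l=e^{\mathrm is_l}$, so that $\|\mathcal S_l\|\le1$. Set
$$\eta(s)=(q+1)^{-2p}\sum_{|\mathbf i|\le q}(-1)^{|\mathbf i|}\frac{P_{\mathbf i}}{m_{\mathbf i}}e^{-\mathrm i\,\mathbf i\cdot s}.$$
Then $\|\eta\|\le1$. Expanding $(1+\theta\cdot b)^{-1}$ shows that $\varphi=(q+1)^{-2p}P$. As in (10),
$$R_\delta^*\ge cq^{-4p}N^{-(\gamma'-\gamma)}\tau_K.$$
Take $\gamma'=\gamma+\epsilon/2$ and use (6).

*Coordinate axes.* Put $\bar\gamma=\max_l\gamma_l$. Restrict $g$ to an axis and apply the two-constants inequality in the proof of Lemma 8. This gives $M(x)\le x^{\bar\gamma}$.

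Conversely, Lemma 10 supplies functions $g_l$ bounded by $1$ on $\mathbb D$ and by $x$ on $J_l$. After multiplication by constants of modulus at most one, they share the value $v=cx^{\bar\gamma}$ at zero. The function
$$\frac1{2p}\Bigl\{\sum_lg_l(\theta_l)-(p-1)v\Bigr\}$$
is bounded by one and equals $g_l/(2p)$ on axis $l$. Hence $M(x)\ge cx^{\bar\gamma}$. Letting $x\to0$ gives $\gamma(\Theta)=\bar\gamma$. ∎

## Appendix B. Auxiliary results

**Lemma 8.**

(a) Let $\varphi$ be holomorphic and bounded by a constant on a fixed neighborhood of $J$. If Assumption C holds with $C_1$ large in terms of that neighborhood, then
$$\int_J|\varphi|^2\le C\sum_{j\ge1}w_j|\varphi(\theta^{(j)})|^2+C/N.$$

(b) Let $O\supset J\cup\{0\}$ be open. Let $\gamma_O>0$ be the probability that Brownian motion from $0$ hits $J$ before leaving $O$. If $g$ is holomorphic on $O$ and $|g|\le1$, then $|g(0)|^2\le C(\int_J|g|^2)^{\gamma_O}$.

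*Proof.* (a) By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), some polynomial of degree $q$ is within $Ce^{-cq}\le CN^{-1/2}$ of $\varphi$ on $J$. Apply Assumption C to its real and imaginary parts.

(b) Let $\omega$ be the harmonic measure of $O\setminus J$ at $0$, restricted to $J$. Its mass is $\gamma_O$. Since $\log|g|$ is subharmonic and nonpositive, the two-constants inequality (Ransford, 1995, Chapter 4) and Jensen's inequality give
$$\log|g(0)|\le\int_J\log|g|\,d\omega\le2\gamma_O\log\Bigl(\gamma_O^{-1}\int_J|g|^{1/2}d\omega\Bigr).$$
Write $J=[a_1,a_2]$. The measure $\omega$ is dominated by the hitting distribution of $J$ in the whole plane. That distribution has density
$$\frac{\sqrt{a_1a_2}}{\pi|\theta|\sqrt{(\theta-a_1)(a_2-\theta)}},$$
which lies in $L^{4/3}(J)$. Hölder's inequality gives $\int|g|^{1/2}d\omega\le C(\int_J|g|^2)^{1/4}$. ∎

For $\theta=\vartheta(\zeta)$, put $\kappa(\theta)=\zeta\vartheta'(\zeta)/\vartheta(\zeta)$. This function is holomorphic and zero-free on $\Omega$, with $\kappa(0)=1$.

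**Lemma 9.**

(a) Let $\varphi(\theta)=\int(1+\theta z)^{-1}d\mu(z)$ for a complex measure on $X$ with $\|\mu\|\le1$. There is a holomorphic $g$ on $\Omega$ with $|g|\le1\wedge|\kappa\varphi|$ and $|g(0)|\ge e^{-12}|\varphi(0)|$.

(b) Let $g$ be holomorphic on $\Omega$ with $|g|\le1$, and let $\eta(s)$ be the radial limit of $g\circ\vartheta$ at $e^{\mathrm is}$. For $b(s)=-1/\vartheta(e^{\mathrm is})$ and $\theta\in\Omega$,
$$\int\frac{\eta(s)}{1+\theta b(s)}\,ds=\frac{g(\theta)}{\kappa(\theta)}.$$

*Proof.* (a) Fix $z\in X$. The function $S=\vartheta/(1+z\vartheta)$ is univalent, and its image is $\{0\}\cup\{1/(z-w):w\notin X\}$. This set is star-shaped about $0$ because $X$ is convex. A univalent function with $S(0)=0$ and star-shaped image satisfies $\operatorname{Re}(\zeta S'/S)>0$ (Duren, 1983, Theorem 2.10). Here this reads
$$\operatorname{Re}\frac{\kappa(\theta)}{1+\theta z}>0.$$

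Decompose $\mu$ into four positive measures of mass at most one. Then $f=\kappa\varphi$ equals $f_1-f_2+\mathrm if_3-\mathrm if_4$. Each $f_i$ vanishes identically or has positive real part, and $0\le f_i(0)\le1$. With principal square roots,
$$\log|f|\le2|f|^{1/2}\le2\sqrt2\sum_i\operatorname{Re}f_i^{1/2}.$$
Take $g=f\exp(-2\sqrt2\sum_if_i^{1/2})$, and note that $8\sqrt2<12$.

(b) Since $\partial X$ is locally connected, $-1/\vartheta$ extends continuously to the unit circle, with values in $X$. By dominated convergence, the integral is the limit as $r\uparrow1$ of
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{g(\vartheta(\zeta))\,\vartheta(\zeta)}{\zeta\{\vartheta(\zeta)-\theta\}}\,d\zeta.$$
The only possible pole is $\vartheta^{-1}(\theta)$, and its residue is $g(\theta)/\kappa(\theta)$. ∎

**Lemma 10.** For each $y\ge1$, there is a holomorphic $g$ on $\Omega$ with $|g|\le1$, $|g|\le y^{-1/2}$ on $J$, and $|g(0)|\ge cy^{-\gamma/2}$.

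*Proof.* The domain $\Omega\setminus J$ is doubly connected and symmetric about the real axis. Let $\Phi$ map it conformally onto an annulus $\{1<|w|<\rho\}$, with $J$ corresponding to the inner circle. Such a map is unique up to rotation, so we can arrange $\Phi(\bar\theta)=\overline{\Phi(\theta)}$. The harmonic measure of $J$ is $1-\log|\Phi|/\log\rho$. Thus $\Phi(0)$ is real and $|\Phi(0)|=\rho^{1-\gamma}$.

The boundary values of $\Phi$ on the two sides of $J$ are conjugate and unimodular, hence reciprocal. For an integer $k\ge0$, the function
$$g=\frac{\Phi^k+\Phi^{-k}}{2\rho^k}$$
therefore extends continuously across $J$. By Morera's theorem it is holomorphic on $\Omega$. It satisfies $|g|\le1$ on $\Omega$, $|g|\le\rho^{-k}$ on $J$, and $|g(0)|\ge\rho^{-k\gamma}/2$. Choose the least $k$ with $\rho^k\ge y^{1/2}$. ∎

## Appendix C. Verification of the example

**Operators.** For both choices of $b$ used above, $r_j=(1+\theta^{(j)}\cdot b)^{-1}$ is bounded. Direct inversion gives
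$$A^{(j)}(x,f)=\bigl(x+[h,r_jf],\ \mathcal L^{-1}(r_jf)\bigr),\qquad D_lA^{(j)}(x,f)=(0,b_lr_jf).\tag{11}$$
Thus $L^{(j)}$ is bijective with bounded inverse, and hence closed.

The adjoint of $b_l\mathcal L$ is defined on all $\phi/\bar b_l$ with $\phi$ smooth and compactly supported in $\{b_l\ne0\}$. These functions are dense, so $D_l$ is closable, and we take its closure. The choice $b=-1/\vartheta$ is nonzero almost everywhere, because $\zeta/\vartheta(\zeta)$ is a nonzero bounded holomorphic function. The noise lies in $V_0$ and satisfies $D_l\varepsilon=0$.

**The space $H$.** Since $4\ell>p+1$, the operator $\mathcal L^{-1}$ is bounded from $L^1$ to $L^2$. So $H$ embeds continuously in the bounded operators. We have $A=T_{1,1,h}$, $\|A\|_H^2\le2+4^\beta$, and
$$\mathcal S_lT_{a,\chi,h'}=T_{0,\,b_l\chi,\,b_lh'}.$$
The complexification of $\mathcal S_l$ is normal. Its spectrum consists of $0$ and the values of $b_l$ and $\bar b_l$. This gives Assumption B for $b=-1/\vartheta$, and $\|\mathcal S_l\|\le1$ for $b_l=e^{\mathrm is_l}$.

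**Spectrum and moments.** In Fourier coordinates,
$$\|T_{a,\chi,h}\|_\Gamma^2=\sum_kk^{-2\beta}[h,e_k]^2+\sum_{n\in\mathbb Z^p}|\widehat\chi(n)|^2\sum_k\frac{k^{-2\beta}}{(1+|n|^2+k^2)^{2\ell}}.$$
The first sum has eigenvalues $k^{-2\beta}$. The $k$th eigenvalue of the second is $O(k^{-4\ell/p})$, which is $O(k^{-2\beta})$. Hence $\nu_k\asymp k^{-2\beta}$. Rademacher sums in a Hilbert space satisfy the fourth-moment bound with constant $3$. This verifies Assumption A.

**Failure of the conditions of LLT.** Let $p=1$ and $T=T_{0,0,\eta e_1}$, with $\eta$ from Lemma 9(b) and $\varphi=g/\kappa$. In source $j$,
$$TF=(\xi_1\operatorname{Re}\varphi(0),0),\qquad T(F-\theta^{(j)}DU)=(\xi_1\operatorname{Re}\varphi(\theta^{(j)}),0).$$
For $g=\vartheta^{-1}$, we have $TF=0$, while $TDU$ is a nonzero linear function of $F$. This violates their Assumption 1(b). For the Blaschke product in the proof of Theorem 4, $T$ annihilates every corrected source input, while $\|T\|_\Gamma=B>0$. This violates richness.

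## References

- G. S. Alberti, M. Holzleitner, L. Rosasco and M. Santacesaria (2026). Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.
- B. Beckermann and L. Reichel (2009). Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.* 47.
- L. Breiman (1996). Stacked regressions. *Machine Learning* 24.
- T. T. Cai and H. Pu (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
- T. T. Cai and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107.
- H. Chen and D. Mukherjee (2026). Minimax optimal adaptive structured transfer learning through semi-parametric domain-varying coefficient model. arXiv:2602.17967.
- J. Chen and D. Sanz-Alonso (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.
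- A. Cohen and R. DeVore (2015). Approximation of high-dimensional parametric PDEs. *Acta Numerica* 24.
- M. Crouzeix and C. Palencia (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38.
- L. Demanet and A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- D. L. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- P. L. Duren (1983). *Univalent Functions*. Springer.
- Y. Grabovsky and N. Hovsepyan (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36.
- I. Ibragimov (2007). On the estimation of an analytic spectral density outside of the observation band. SFB 701 preprint 07013, Bielefeld.
- T. Li, Z. Li and R. Tan (2026). Instrumental transfer learning for solution operators. arXiv:2610.41262.
- T. Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
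- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.
- L. N. Trefethen (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- L. Zhou and Y. Yang (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.
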